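# Lower bounds for the linearization of separable convex constraints with few additional variables

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

We study how many linear inequalities are needed to approximate a convex constraint $g(x)\le t$ within $\varepsilon$ on a rectangle of $R^n$ when $s-1$ additional variables are allowed. Here $n$ and $s\ge2$ are fixed, and $g$ is twice continuously differentiable with a positive definite Hessian at some point. We prove that, up to a power of $\log(1/\varepsilon)$, at least $\varepsilon^{-\sigma/2}$ inequalities are needed, where $\sigma=(n-\lfloor n/s\rfloor)/(s-1)$. This exceeds the value $n/s$ given by counting facets whenever $s$ does not divide $n$. For separable $g$ it shows that linearizing $s$ blocks of variables separately is optimal, up to logarithmic factors, if $s$ divides $n$ or $n+1$. In particular, it determines the exponent for one additional variable in every dimension.

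The bound remains true with any number of additional variables, provided the accuracy at each point can be certified by combining $s$ of the inequalities. In this larger class the divisibility condition is exact for strictly convex separable quadratic $g$. If $s$ divides neither $n$ nor $n+1$, we construct a system that is smaller than the block formulation by a power of $\varepsilon$.

**Introduction**

We are interested in problems of the form

$$\text{global min } f(x,t)$$

$$\text{s.t. } g(x):=\sum_{k=1}^n g_k(x_k)\le t,\quad x\in M_0, \tag{1}$$

where $f$ is concave, $M_0\subset R^n$ is an $n$-dimensional rectangle, and the $g_k$ are convex, for instance convex quadratic. Al-Khayyal, Horst and Pardalos [1] reduce such problems to concave minimization under linear constraints. They give each term $g_k$ its own variable and bound that variable from below by a piecewise linear function. The number $Y$ of additional variables is then independent of the mesh, and accuracy $\varepsilon$ costs $O(\varepsilon^{-1/2})$ inequalities.

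Since concave minimization is expensive in high dimension, one may want fewer additional variables. If the terms are grouped into $s$ blocks, then $Y=s-1$ variables and $O(\varepsilon^{-\lceil n/s\rceil/2})$ inequalities suffice. The rounding in this exponent looks like a defect of the method. For $n=3$ and $Y=1$, one block takes $\varepsilon^{-1}$ inequalities and the other only $\varepsilon^{-1/2}$. One might hope to balance them and use $\varepsilon^{-3/4}$.

In this paper we show that no system with one additional variable achieves such a balance. More generally, let $s\ge2$, let $n=qs+j$ with $0\le j<s$, and let $g$ be smooth with a positive definite Hessian somewhere. Then every system with $s-1$ additional variables needs, up to logarithmic factors, at least

$$\varepsilon^{-\frac12\left(q+\frac{j}{s-1}\right)} \tag{2}$$

inequalities (Theorem 1). This matches the block formulation for $j=0$ and for $j=s-1$. The proof uses only the fact that a basic dual solution has at most $s$ nonzero components, and we call a system with such dual solutions a system of *order $s$*. For strictly convex separable quadratic $g$ and every other value of $j$, we construct systems of order $s$ with a smaller exponent than the block formulation (Theorem 2). The number of variables in these systems is not bounded independently of $\varepsilon$.

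Much of the earlier work concerns either no additional variables or an unrestricted number. For $Y=0$ the rate $\varepsilon^{-n/2}$ is classical; see [5], and [10] for a recent treatment of quadratic functions. If $Y$ may grow, then $O(\log(1/\varepsilon))$ inequalities suffice for convex quadratic constraints in fixed dimension, as shown by Ben-Tal and Nemirovski [3] (see also [2]). Separable formulations are used for outer approximation in [7] and [11]. Vielma, Dunning, Huchette and Lubin [12] compare such formulations by the number of inequalities they can generate under projection.

Conforti, Di Summa and Faenza [4, proof of Lemma 5] observe that $N$ inequalities with $Y$ additional variables generate at most $(N+1)^{Y+1}$ facets. This gives (2) with $j/s$ in place of $j/(s-1)$, and we know of no better published bound for $Y<n$. For $Y\ge n$, counting vertices by McMullen's theorem [9] gives at least as much as (2), so in that range our contribution is the extension to systems of order $s$. Our argument does not count faces. The integer part arises from mutually orthogonal subspaces, as it does in the work of Erdős [6] on repeated distances.

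**Piecewise linear approximation**

Throughout, $g$ is convex on $M_0$ and twice continuously differentiable on an open set containing $M_0$, and its Hessian is positive definite at some interior point of $M_0$. Separability is assumed only where stated. The tolerance $\varepsilon$ is sufficiently small, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c$, $C$ and those in $O(\cdot)$ may depend on $g,M_0,n,s$, but not on $\varepsilon$ or on the linear system.

**Definition 1:** An *$\varepsilon$-linearization* of $g$ is a system

$$a_i(x,t,y)\ge0,\quad i=1,\ldots,N, \tag{3}$$

with affine functions $a_i$ and additional variables $y\in R^Y$, such that

(i) for each $x\in M_0$ there is a vector $y(x)$ for which $(x,g(x),y(x))$ solves (3);

(ii) every solution of (3) with $x\in M_0$ satisfies $t\ge g(x)-\varepsilon$.

No restriction is placed on the coefficients. An approximation of $g$ from above, such as the interpolation in [1], takes this form after a shift of $t$.

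**Definition 2:** An $\varepsilon$-linearization is of *order $s$* if for each $z\in M_0$ there are multipliers $\lambda_i\ge0$, at most $s$ of them nonzero, and an affine function $l$ such that

$$\sum_{i=1}^N\lambda_i a_i(x,t,y)=t-l(x)\ \text{ for all } x,t,y,\qquad l(z)\ge g(z)-\varepsilon. \tag{4}$$

**Lemma 1:** An $\varepsilon$-linearization with at most $s-1$ additional variables is of order $s$.

**Proof:** Fix $x=z$ and minimize $t$ subject to (3). This linear program in $(t,y)$ is feasible by (i), and its value is at least $g(z)-\varepsilon$ by (ii). Its dual has nonnegative variables and $Y+1\le s$ equations. A basic optimal dual solution gives (4). ∎

**Lemma 2:** If $g$ is separable, it has an $\varepsilon$-linearization with $s-1$ additional variables and $O(\varepsilon^{-\lceil n/s\rceil/2})$ inequalities.

**Proof:** Divide the coordinates into $s$ blocks, possibly empty, of size at most $\lceil n/s\rceil$. Let $G_r$ be the sum of the $g_k$ in block $r$. Require $y_r$ to lie above the tangent planes of $G_r$ at the points of a grid of mesh $c\sqrt\varepsilon$. For small $c$, the maximum of these planes lies between $G_r-\varepsilon/s$ and $G_r$. Finally substitute $y_s=t-y_1-\cdots-y_{s-1}$. ∎

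We call this standard system the *block formulation*. For $s=n+1$, with $n$ singletons and one empty block, it is formulation (24) of [1] for the constraint in (1), with tangents in place of chords.

**The lower bound**

Fix $s\ge2$, put $q=\lfloor n/s\rfloor$ and $\Lambda=\log(1/\varepsilon)$, and consider an $\varepsilon$-linearization of order $s$ with $N$ inequalities. The proof uses

- a bound on the dimensions of $s$ nearly orthogonal sets,
- a set of about $\varepsilon^{-n/2}$ contact points, each with a list of $s$ inequalities,
- an estimate for the angles between contact points whose lists overlap,
- a selection of contact points on which this estimate applies at all distances.

We treat these in turn and then state the theorem.

**Nearly orthogonal sets**

**Lemma 3:** There is a number $\theta=\theta(n,s)>0$ with the following property. Let $W_1,\ldots,W_s$ be sets of unit vectors in $R^n$ such that $|e^Te'|\le\theta$ whenever $e\in W_r$, $e'\in W_{r'}$ and $r\ne r'$. Then, for some $r$, all vectors of $W_r$ lie within distance $1/2$ of one linear subspace of dimension at most $q$.

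**Proof:** If the conclusion fails, we can choose in each $W_r$ successively $q+1$ vectors, each at distance more than $1/2$ from the span of its predecessors. Their Gram determinant is at least $4^{-(q+1)}$. If this were possible for arbitrarily small $\theta$, a convergent subsequence would yield $s$ mutually orthogonal subspaces of dimension $q+1$. But $s(q+1)>n$. ∎

From now on, $\eta=\min\{\theta/7,\,1/2\}$.

**Contact points**

After an affine change of the variables $x$, we may assume that $0$ is an interior point of the domain and that $\nabla^2g(0)=2I$. Choose $\rho_0>0$ such that the ball $B=\{x:\|x\|\le3\rho_0\}$ lies in the domain and $\|\nabla^2g-2I\|\le2\eta$ on $B$, in the operator norm. Write

$$\Delta(x,p)=g(x)-g(p)-\nabla g(p)^T(x-p).$$

For $x,p\in B$ we have

$$(1-\eta)\|x-p\|^2\le\Delta(x,p)\le(1+\eta)\|x-p\|^2, \tag{5}$$

$$\|\nabla g(x)-\nabla g(p)-2(x-p)\|\le2\eta\|x-p\|. \tag{6}$$

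Define $h>0$ by $h^2=6(s+1)\varepsilon/\eta$. The next lemma passes from the linear system to a nonnegative factorization, in the manner of Yannakakis [13].

**Lemma 4:** There are at most $N$ functions $F_i:B\to[0,1]$ and a finite set $X\subset\{p:\|p\|\le\rho_0\}$ with the following properties. The set $X$ has at least $ch^{-n}$ points, at mutual distances at least $h$. Each $p\in X$ has indices $i_1(p),\ldots,i_s(p)$ and weights $\lambda_1(p),\ldots,\lambda_s(p)\in[\varepsilon,C]$ such that

$$\Delta(x,p)\le\sum_{r=1}^s\lambda_r(p)F_{i_r(p)}(x)\le\Delta(x,p)+(s+1)\varepsilon\quad\text{for all }x\in B. \tag{7}$$

**Proof:** Put $F_i(x)=a_i(x,g(x),y(x))\ge0$. Let $z\in3hZ^n$ with $\|z\|\le\rho_0/2$. By (4), the function $g-l$ is a nonnegative combination of at most $s$ of the $F_i$, and its value at $z$ is at most $\varepsilon$.

Let $p$ minimize $g-l$ over $B$, with value $\kappa\in[0,\varepsilon]$. First-order optimality and (5) give

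$$\varepsilon\ge g(z)-l(z)\ge\Delta(z,p)\ge\tfrac12\|z-p\|^2.$$

Hence $\|z-p\|\le h$, and $\|p\|\le\rho_0$ for small $\varepsilon$. Thus $p$ is interior to $B$, and $g-l=\Delta(\cdot,p)+\kappa$. Let $X$ consist of these points $p$, one for each $z$. It has the stated size and separation.

Keep only those $F_i$ that occur with a positive multiplier and do not vanish identically on $B$. They are bounded on $B$, because $\Delta+\kappa\le C$. Scale each of them to have supremum $1$ on $B$. All multipliers are then at most $C$. Pad each combination to exactly $s$ terms with zero weights, allowing repeated indices, and raise every weight below $\varepsilon$ to $\varepsilon$. This increases the sum by at most $s\varepsilon$, which proves (7). ∎

The *label* of $p\in X$ in position $r$ is the pair

$$\big(i_r(p),\ \lfloor\log_{1+\eta}\lambda_r(p)\rfloor\big).$$

There are at most $CN\Lambda$ possible labels. Write $p\sim_r p'$ if the labels of $p$ and $p'$ agree in every position other than $r$. This is an equivalence relation on $X$ with at most $(CN\Lambda)^{s-1}$ classes.

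**An angle estimate**

**Lemma 5:** Let $p,p',p''\in X$ satisfy

$$p'\sim_rp,\qquad i_r(p'')=i_r(p),\qquad\lambda_r(p'')\ge\lambda_r(p).$$

Put $u=p'-p$ and $v=p''-p$. If $0<\|v\|\le2\|u\|$, then

$$u^Tv\le5\eta\|u\|\,\|v\|.$$

**Proof:** Take $x=p+u+v=p'+p''-p$, which lies in $B$. In the sum (7) for $p$, the terms other than the $r$-th add up to at most $1+\eta$ times the sum for $p'$. The $r$-th term is at most the sum for $p''$. Therefore

$$\Delta(x,p)\le(1+\eta)\Delta(x,p')+\Delta(x,p'')+3(s+1)\varepsilon. \tag{8}$$

Since $x-p''=u$, the definition of $\Delta$, together with (5) and (6), gives

$$\begin{aligned}\Delta(x,p)-\Delta(x,p'')&=\Delta(p'',p)+(\nabla g(p'')-\nabla g(p))^Tu\\&\ge(1-\eta)\|v\|^2+2u^Tv-2\eta\|u\|\,\|v\|.\end{aligned}$$

Since $x-p'=v$, we have $\Delta(x,p')\le(1+\eta)\|v\|^2$. Also $3(s+1)\varepsilon=\eta h^2/2\le\eta\|v\|^2/2$. Substituting in (8) and using $\eta\le1/2$, we obtain

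$$2u^Tv\le4\eta\|v\|^2+2\eta\|u\|\,\|v\|\le10\eta\|u\|\,\|v\|.\qquad∎$$

**Remark:** The exact comparison $\lambda_r(p'')\ge\lambda_r(p)$ is essential. A factor $1+\eta$ at this place would cause an error $\eta\|u\|^2$, which is too large when $v$ is much shorter than $u$. The exact comparison can be arranged because it involves only one weight.

**Selection of contact points**

Lemma 5 bounds $u^Tv$ from one side only, and only if $u$ is long enough. Both restrictions can be removed at a logarithmic cost.

**Lemma 6:** There are a constant $A_0=A_0(n,s)$ and a set $X'\subset X$ with $|X'|\ge c|X|\Lambda^{-A_0}$ such that the sets

$$W_r=\left\{\frac{p'-p}{\|p'-p\|}:\ p,p'\in X',\ p\ne p',\ p\sim_rp'\right\},\quad r=1,\ldots,s,$$

satisfy the hypothesis of Lemma 3.

**Proof:** Fix a finite set $\Omega$ of unit vectors such that every unit vector is within $\eta$ of one of them. For $w\in\Omega$ let

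$$K(w)=\{u\ne0:\ \|\,u/\|u\|-w\,\|\le\eta\}.$$

For $p\in X$, $1\le r\le s$ and $w\in\Omega$, define

$$d^{\pm}_{r,w}(p)=\max\{\|p'-p\|:\ p'\in X,\ p'\sim_rp,\ p'-p\in\pm K(w)\},$$

where the maximum of the empty set is $0$. These numbers lie in $\{0\}\cup[h,2\rho_0]$.

For each pair $(r,w)$ record a sign at which the smaller of $d^+_{r,w}(p)$ and $d^-_{r,w}(p)$ is attained. Record also the largest integer power of $2$ not exceeding this smaller value, or $0$ if the value is $0$. There are at most $(C\Lambda)^{s|\Omega|}$ possible complete records. Let $X'$ be a largest set of points with the same record, and let $d_{r,w}$ be the recorded numbers. The bound on $|X'|$ holds with $A_0=s|\Omega|$. Moreover:

(a) If $p,p'\in X'$, $p\sim_rp'$ and $p'-p\in K(w)$, then $\|p'-p\|\le2d_{r,w}$. Indeed, if the recorded sign is $+$, then $\|p'-p\|\le d^+_{r,w}(p)\le2d_{r,w}$. If it is $-$, then $\|p'-p\|\le d^-_{r,w}(p')\le2d_{r,w}$.

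(b) If $d_{r,w}>0$ and $p\in X'$, then for each of the two signs there is a point $p'\in X$ with $p'\sim_rp$, $p'-p\in\pm K(w)$ and $\|p'-p\|\ge d_{r,w}$. This holds because both $d^\pm_{r,w}(p)$ are at least $d_{r,w}$.

Now let $e\in W_r$ and $e'\in W_{r'}$ with $r\ne r'$. Choose $w,w'\in\Omega$ with $e\in K(w)$ and $e'\in K(w')$. By (a), both $d_{r,w}$ and $d_{r',w'}$ are positive. By symmetry we may assume that $d_{r',w'}\le d_{r,w}$.

The two points of $X'$ that define $e'$ are related by $\sim_{r'}$, so they have the same index in position $r$. Name them $p$ and $p''$ in such a way that $\lambda_r(p'')\ge\lambda_r(p)$. Then $v=p''-p$ is a nonzero multiple of $e'$, and $\|v\|\le2d_{r',w'}$ by (a).

By (b), for each sign there is a point $p'\sim_rp$ such that $u=p'-p\in\pm K(w)$ and $\|u\|\ge d_{r,w}\ge\|v\|/2$. Lemma 5 applies to both choices. Since $u/\|u\|$ is within $2\eta$ of $\pm e$, we get

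$$\pm e^Tv/\|v\|\le7\eta$$

for both signs. Hence $|e^Te'|\le7\eta\le\theta$. ∎

**The number of inequalities**

**Theorem 1:** Let $s\ge2$. Let $g$ be convex and twice continuously differentiable, with positive definite Hessian at some interior point of $M_0$. There is a constant $A=A(n,s)$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-linearization of $g$ of order $s$ has

$$N\ge c\,\frac{\varepsilon^{-\sigma/2}}{\log^A(1/\varepsilon)},\qquad\sigma=\frac{n-\lfloor n/s\rfloor}{s-1}. \tag{9}$$

In particular, (9) holds for every $\varepsilon$-linearization with at most $s-1$ additional variables.

**Proof:** By Lemmas 3 and 6, there are a position $r$ and a subspace $L$ of dimension at most $q$ such that all vectors of $W_r$ lie within $1/2$ of $L$. Consider the points of $X'$ in one class of $\sim_r$. Their orthogonal projections onto $L$ have mutual distances at least $(\sqrt3/2)h$ and norms at most $\rho_0$. Hence the class contains at most $Ch^{-q}$ points of $X'$. Summing over the classes gives

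$$ch^{-n}\Lambda^{-A_0}\le|X'|\le(CN\Lambda)^{s-1}\,Ch^{-q}.$$

Since $h$ is a constant multiple of $\sqrt\varepsilon$, this is (9) with $A=1+A_0/(s-1)$. The last statement follows from Lemma 1. ∎

If $n=qs+j$ with $0\le j<s$, then $\sigma=q+j/(s-1)$. This equals $\lceil n/s\rceil$ when $j=0$ or $j=s-1$. Together with Lemma 2, we obtain the following.

**Corollary 1:** Let $g$ be as in Theorem 1 and separable, and let $s\ge2$ divide $n$ or $n+1$. The least number of inequalities in an $\varepsilon$-linearization with $s-1$ additional variables is $\varepsilon^{-\lceil n/s\rceil/2}$, up to a power of $\log(1/\varepsilon)$. The same holds for $\varepsilon$-linearizations of order $s$. For one additional variable, the hypothesis on $s$ holds for every $n$.

**The Euclidean ball**

The result carries over to the constraint $\sum_{k=1}^n x_k^2\le1$, where $n\ge2$. Let $N_Y(\varepsilon)$ be the least number of inequalities in a linear system with $Y$ additional variables whose projection contains the unit ball and lies in $\{x:\|x\|^2\le1+\varepsilon\}$.

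**Corollary 2:** Up to powers of $\log(1/\varepsilon)$,

(i) $N_1(\varepsilon)$ equals $\varepsilon^{-\lfloor n/2\rfloor/2}$;

(ii) $N_{s-1}(\varepsilon)$ equals $\varepsilon^{-n/(2s)}$ whenever $s\ge2$ divides $n$.

**Proof:** Let $a_i(x,y)\ge0$ be such a system. For $\xi\in R^{n-1}$ and $t\ge0$, substitute

$$x=\frac{(2\xi,\,t-1)}{t+1},\qquad y=\frac{y'}{t+1}.$$

Multiply each inequality by $t+1$, and add the inequality $t\ge0$. The new system is linear in $(\xi,t,y')$, and

$$\|x\|^2=1+\frac{4(\|\xi\|^2-t)}{(t+1)^2}.$$

Thus $t=\|\xi\|^2$ is always feasible. A solution with $\xi\in[0,1]^{n-1}$ and $t<\|\xi\|^2$ has $t+1\le n$, and so $\|\xi\|^2-t\le n^2\varepsilon/4$. We have obtained an $(n^2\varepsilon/4)$-linearization of $\|\xi\|^2$ with the same $Y$. Theorem 1 in dimension $n-1$ gives both lower bounds.

The upper bound in (ii) is the block formulation of $\|x\|^2$ on $[-1,1]^n$, with $t=1$ and the bounds on $x$ included.

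For (i) we use the nesting of norms from [3]. Write $x=(x',x'')$ with $x'\in R^{\lceil n/2\rceil}$, and impose $w^Tx'\le y$ and $\bar w^T(y,x'')\le1$, where $w$ and $\bar w$ run through $\sqrt\varepsilon$-nets of the respective unit spheres. Both spheres have dimension at most $\lfloor n/2\rfloor$, which gives the required count. Every point of the ball is feasible with $y=\|x'\|$, and every solution has $\|x\|\le(1-\varepsilon/2)^{-2}$. It remains to rescale $\varepsilon$ by a constant. ∎

For example, with one additional variable the ball in $R^4$ needs about $\varepsilon^{-1}$ inequalities, as many as the ball in $R^5$. Counting facets gives only $\varepsilon^{-3/4}$.

**Improving the block formulation**

Now let $n=qs+j$ with $1\le j\le s-2$. The block formulation has $j$ blocks of size $q+1$ and at least two blocks of size $q$. For quadratic $g$ we show that two small blocks can relieve all the large ones at once.

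On each small cube we translate $j$ of the coordinates by a common amount, chosen so that each coordinate falls into a set of small measure. Because the amount is common to all $j$ coordinates, the resulting error depends locally on a single parameter. The digits of this parameter are then divided between the two small blocks.

**Lemma 7:** Let $j\ge1$ and $b\ge2$ be integers, and let

$$\delta=\frac{b^{-(4j^2-2j+2)}}{384j}.$$

There is a family of at most $C_j/(b\delta)$ nonnegative functions on $R^j$, where $C_j$ depends only on $j$, such that for every $p\in\delta Z^j\cap[0,1]^j$ the function $\|x-p\|^2$ is a sum of $j+2$ members of the family.

**Proof:** Put

$$H=b^{-j},\qquad\tau=\frac{H^2}{384j},\qquad E=b^{2j^2-2j+1}.$$

Then $\tau=E^2\delta$, and $H/2$ is an integer multiple of $\tau$. Partition $R^j$ into the cells $H(m+[0,1)^j)$, $m\in Z^j$.

Call $p$ *central* if each of its coordinates is at distance at least $H/4$ from $HZ$. Any point becomes central after a translation by some vector of $\{0,H/2\}^j$. It therefore suffices to treat central points $p\in\delta Z^j\cap[0,2)^j$, and then to take $2^j$ translates of the resulting family.

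*The common translation.* The $k$-th digit of an integer $a$ is $\lfloor a/b^{k-1}\rfloor\bmod b$. For each $m\in Z^j$ there is an integer $\nu(m)\in[0,b^j)$ such that the $k$-th digit of $m_k+\nu(m)$ is zero for $k=1,\ldots,j$. To find it, choose the digits of $\nu(m)$ in the order $k=1,\ldots,j$; a later choice does not affect an earlier condition. Define $U(x)=H\nu(m)$ on the cell with index $m$. Then $0\le U<1$, and $U$ takes its values in $\tau Z$.

*The decomposition.* We use Huber's function [8],

$$\psi(v)=\max_{|\omega|\le\tau}(2\omega v-\omega^2).$$

It has Lipschitz constant $2\tau$, and $v^2-\psi(v)=(|v|-\tau)_+^2$.

Given a central $p$, write $p=\bar p+w$ with $\bar p\in\tau Z^j$ and $w\in[0,\tau)^j$. The points $p$ and $\bar p$ lie in the same cell. The number $\varphi=\sum_kw_k$ is a multiple of $\delta$ in $[0,j\tau)$. Split it as $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is a nonnegative multiple of $E\delta$ and $\varphi_2\in\{0,\delta,\ldots,(E-1)\delta\}$. With the abbreviations $\xi=x-\bar p$ and $J=U(x)-U(p)$, define

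$$P_k(x)=\psi(\xi_k+J)-2w_k(\xi_k+J)+w_k^2,\quad k=1,\ldots,j,$$

$$G(x)=\|\xi\|^2-\sum_{k=1}^j\psi(\xi_k+J),$$

$$Q_i(x)=\tfrac12G(x)+2\varphi_iJ,\quad i=1,2.$$

Adding these gives

$$\sum_{k=1}^jP_k+Q_1+Q_2=\|\xi\|^2-2w^T\xi+\|w\|^2=\|x-p\|^2. \tag{10}$$

*Nonnegativity.* Taking $\omega=w_k$ in the definition of $\psi$ shows that $P_k\ge0$. The Lipschitz bound gives

$$G(x)\ge\sum_{k=1}^j(|\xi_k|-\tau)_+^2-2j\tau|J|.$$

If $x$ lies in the cell of $p$, then $J=0$ and $Q_i=G/2\ge0$. Otherwise, since $p$ is central, $|x_k-p_k|\ge H/4$ for some $k$. Then $|\xi_k|-\tau\ge H/4-2\tau\ge H/8$. As $|J|<1$, it follows that

$$G(x)\ge H^2/64-2j\tau=4j\tau.$$

Since $0\le\varphi_i<j\tau$, we again have $Q_i\ge0$.

*The number of functions.* The function $P_k$ depends on $p$ only through $\bar p_k+U(p)$ and $w_k$. Both are determined by the number $p_k+U(p)$, because $U(p)\in\tau Z$. This number lies in $\delta Z\cap[0,3)$. If $m$ is the index of the cell of $p$, then

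$$\lfloor(p_k+U(p))/H\rfloor=m_k+\nu(m),$$

and the $k$-th digit of this integer is zero. Hence there are at most $3/(b\delta)$ different functions $P_k$ for each $k$.

The function $Q_i$ depends only on $\bar p$ and $\varphi_i$. So the number of different functions $Q_i$ is at most $(2/\tau)^j\,jE$ for each $i$. Up to a factor depending only on $j$, this equals $b^{4j^2-2j+1}$, and hence $1/(b\delta)$. ∎

**Theorem 2:** Let $g$ be a strictly convex separable quadratic function, and let $n=qs+j$ with $q\ge0$ and $1\le j\le s-2$. Then $g$ has an $\varepsilon$-linearization of order $s$ with

$$N=O\Big(\varepsilon^{-\frac{q+1}{2}+\frac1{8j^2}}\Big)$$

inequalities and at most $N$ additional variables.

**Proof:** We may translate and scale the coordinates, subtract an affine function from $g$ and $t$, and multiply both by a positive constant. So assume that $g(x)=\|x\|^2$ and $M_0\subset[0,1]^n$.

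Let $b\ge2$ be the least integer for which the number $\delta$ of Lemma 7 satisfies $n\delta^2\le\varepsilon$. Then $\delta\ge c\sqrt\varepsilon$. Since $4j^2-2j+2\le4j^2$, we also have $b\ge c\,\varepsilon^{-1/(8j^2)}$.

Write $x=(x^0,x^1,\ldots,x^s)$ with $x^0\in R^j$ and $x^1,\ldots,x^s\in R^q$. Let $F_1,\ldots,F_N$ be all functions of the form

$$F(x^0)+\|x^r-p^r\|^2,\qquad1\le r\le s,\quad p^r\in\delta Z^q\cap[0,1]^q,$$

where $F$ is zero or belongs to the family of Lemma 7. They are nonnegative, and $N=O(\delta^{-q-1}/b)$, which is the asserted bound. Because $j+2\le s$, for every $p\in\delta Z^n\cap[0,1]^n$ the function $\|x-p\|^2$ is a sum of $s$ of the $F_i$.

The functions $1,x_1,\ldots,x_n,\|x\|^2$ are linearly independent. Extend them by functions $y_1(x),\ldots,y_Y(x)$, where $Y\le N$, to a basis of the space that they span together with the $F_i$. There are unique affine functions $a_i$ with

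$$F_i(x)=a_i(x,\|x\|^2,y(x)).$$

The system $a_i\ge0$ satisfies condition (i) of Definition 1.

Given $z\in M_0$, choose $p\in\delta Z^n\cap[0,1]^n$ with $\|z-p\|^2\le n\delta^2\le\varepsilon$. By uniqueness of coordinates in a basis, the representation of $\|x-p\|^2$ as a sum of $s$ of the $F_i$ shows that the corresponding $a_i$ add up to $t-l(x)$, where $l(x)=2p^Tx-\|p\|^2$. Moreover,

$$l(z)=g(z)-\|z-p\|^2\ge g(z)-\varepsilon.$$

This is (4), which also implies condition (ii) of Definition 1. ∎

Corollary 1 and Theorem 2 together give the following characterization.

**Corollary 3:** Let $g$ be a strictly convex separable quadratic function of $n$ variables, and let $s\ge2$. The exponent $\lceil n/s\rceil/2$ of the block formulation is optimal among $\varepsilon$-linearizations of order $s$ if and only if $s$ divides $n$ or $n+1$.

**Concluding remarks**

We have given a lower bound on the number of inequalities needed to linearize a smooth convex constraint whose Hessian is positive definite somewhere. For separable constraints it is attained, up to logarithmic factors, when $Y+1$ divides $n$ or $n+1$. The formulation of [1] for the constraint in (1) is of order $n+1$. Its exponent $1/2$ therefore cannot be lowered by any system of that order, however many variables are used. For strictly convex separable quadratic constraints, order $n+2$ is enough to lower it.

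Some questions remain open. We do not know whether the logarithmic factor in (9) is necessary. When $s$ divides neither $n$ nor $n+1$, Theorems 1 and 2 leave a gap between the exponents for order $s$. Also, Theorem 2 does not bound $Y$ independently of $\varepsilon$, so in these cases it does not decide whether the block formulation is optimal with only $s-1$ additional variables. The first such case with $Y<n$ is $n=4$, $Y=2$, where the best exponent lies between $3/4$ and $1$.
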